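\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PDD}{P^{\mathrm{DD}}}
\newcommand{\PLFD}{P^{\mathrm{LFD}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Robust Decentralized Detection in Arbitrary Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents on a directed acyclic graph who cooperate to test a binary hypothesis. Each agent sends one bit, and the distribution of its observation is known only to lie in an uncertainty class. For a tandem, Ho, Tay, Quek and Chong reduced the minimax problem to the least favorable distributions (LFDs) and determined when the error vanishes. They left networks with loops open. We first extend the exact reduction to a class of networks that includes those in which agents hear any fixed number of immediate predecessors, or all predecessors. We then show that it fails in general: on a network of five agents, every LFD-optimal strategy can have worst-case error bounded away from zero while the minimax error is arbitrarily small. Finally, we determine when the minimax error vanishes along an arbitrary sequence of networks with identical uncertainty classes. If both classes are contaminated, this happens if and only if the networks contain a star or a comb of growing size. The condition is necessary even when the distributions are known, provided that their log-likelihood ratio is bounded.
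\end{abstract}

\section{Introduction}
This paper studies robust hypothesis testing in feedforward networks. Each agent makes a private observation, hears the one-bit messages of some earlier agents, and announces a bit of its own. The bit of the last agent, called the root, is the decision of the network. In \emph{decentralized detection}, all the decision rules are designed together to make this decision reliable. In the robust version of the problem, the observation distributions range over uncertainty classes, and a design is judged by its largest error probability.

Ho, Tay, Quek and Chong \cite{Ho15} solved two basic problems for the tandem. They proved that a minimax design is obtained by optimizing for Huber's least favorable distributions (LFDs), and remarked that the same holds for trees. They also found exactly when the minimax error of a long tandem tends to zero. It never does if the agents have identical classes with positive contamination under both hypotheses.

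In wireless and social networks, a message is usually heard by several agents. Information then reaches the root along several routes, so the underlying undirected graph has loops, and the messages arriving at an agent are dependent. The tandem arguments rely on independence and no longer apply. We address both problems for such networks.

\subsection{Related Work}
Robust testing by a single agent goes back to \cite{Hub65,HS73}. The reduction to LFDs was proved for the parallel network in \cite{VBP94}, and for tandems and trees in \cite{Ho15}. The latter paper notes that optimality of LFD-based rules is unknown for graphs with loops, and suggests that such rules should still perform reasonably. The reference \cite{Gul17} treats more general uncertainty classes in the parallel network and lists arbitrary topologies as an open problem.

For known distributions with bounded log-likelihood ratios, the possibility of vanishing error has been studied for particular architectures. A one-bit tandem does not learn, whereas a tandem with larger messages can \cite{Cov69,Kop75,PA92}. The closest work to our asymptotic results is \cite{DOT13}, in which each agent hears its $\kappa$ immediate predecessors. There, the error probabilities of successive agents can be made to tend to zero if $\kappa\ge2$, but not if $\kappa=1$. Trees of bounded height are treated in \cite{TTW08}, and balanced binary trees in \cite{Zha11}. For selfish agents, \cite{ADLO11} and \cite{Sug26} construct random and deterministic networks, respectively, that learn from bounded signals. We know of no earlier characterization of the networks in which cooperating agents can learn, with or without uncertainty.

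Our proofs borrow several ideas. The strategy we use on a comb is the tribes function \cite{BL90}, a relative of the run tests in \cite{Cov69,Kop75}. The lower bound uses a lemma of Heged\H{u}s \cite{Heg10} on polynomials over $\mathbb{F}_2$. We adapt a sampling argument that Srinivasan \cite{Sri23} combined with a robust form of that lemma to study the coin problem. Describing a one-bit memory by polynomials over $\mathbb{F}_2$ is familiar from width-two branching programs \cite{BDVY13}. The words star and comb are taken from graph theory \cite{Die17}.

\subsection{Our Contributions}
Our results are as follows.
\begin{enumerate}
\item We extend the exact LFD reduction for decentralized detection \cite[Theorems 1 and 2]{Ho15} to \emph{window trees}. These include all trees, the networks of \cite{DOT13}, and the complete feedforward network (Theorem~\ref{thm:window}).
\item We show that the reduction is false for general networks. On five agents, optimizing for the LFDs can be worse than the minimax design by an arbitrarily large factor (Theorem~\ref{thm:counter}).
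\item We bound the minimax error of every network from above and below in terms of the size of its largest star or comb (Theorem~\ref{thm:bounds}). The bounds do not depend on the number of agents, and the form of each is best possible (Proposition~\ref{prop:sharp}).
\item We obtain a necessary and sufficient condition for asymptotic learning along any sequence of networks with identical uncertainty classes (Theorem~\ref{thm:main}). This is our main result, and \cite[Theorem 3]{Ho15} is its special case for tandems. It shows that the LFDs always determine \emph{whether} learning is possible, although they need not determine the minimax error.
\end{enumerate}
All our results concern cooperating agents. We do not extend the results of \cite{Ho15} on selfish agents or on agents who do not know their positions.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:exact} treats the exact reduction, and Section~\ref{sec:asym} treats asymptotic learning. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

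\section{Problem Formulation}\label{sec:form}
A \emph{network} $G$ is a finite directed acyclic graph with a vertex $r$, the root, that can be reached from every vertex. The vertices are the agents, and $|G|$ is their number. If $u\to v$ is an edge, we say that $v$ \emph{hears} $u$. Paths are always directed. The network is a \emph{tree} if every agent other than $r$ is heard by exactly one agent.

Hypothesis $H_i$ has prior probability $\pi_i>0$, for $i=0,1$, and $\pi_{\min}=\min\{\pi_0,\pi_1\}$. Under $H_i$, the observations $Y_v$ are independent, and $Y_v$ has an unknown distribution $P_{i,v}\in\cP_{i,v}$. The main example is the contamination class
\begin{equation}\label{eq:huber}
\cP_{i,v}=\{(1-\epsilon_{i,v})P_i^*+\epsilon_{i,v}R : R\text{ a probability measure}\},
\end{equation}
where $\epsilon_{i,v}\in[0,1)$, the nominal distributions $P_0^*,P_1^*$ are mutually absolutely continuous, and $\cP_{0,v}\cap\cP_{1,v}=\emptyset$. We need only the following property, which holds for these classes by \cite{Hub65} and is assumed throughout.

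\begin{assumption}\label{as:lfd}
For each agent $v$ there are distinct, mutually absolutely continuous distributions $Q_{i,v}\in\cP_{i,v}$, called the LFDs, and a version $l_v$ of $dQ_{1,v}/dQ_{0,v}$ with values in $(0,\infty)$, such that
\begin{equation}\label{eq:lfd}
P_{0,v}(l_v>t)\le Q_{0,v}(l_v>t),\qquad P_{1,v}(l_v>t)\ge Q_{1,v}(l_v>t)
\end{equation}
for all $t$ and all $P_{i,v}\in\cP_{i,v}$.
\end{assumption}

Agent $v$ sends the same bit $U_v=\phi_v(Y_v,(U_u)_{u\to v})$ to all agents who hear it. The rules may use private randomization, and the collection $\phi=(\phi_v)$ is a \emph{strategy}. Write $P_i=\prod_vP_{i,v}$ and $Q_i=\prod_vQ_{i,v}$. The false alarm and missed detection probabilities are $P_F(\phi,P_0)=P_0(U_r=1)$ and $P_M(\phi,P_1)=P_1(U_r=0)$, and $P_e=\pi_0P_F+\pi_1P_M$. We compare the minimax error with the optimal error under the LFDs:
\[
\PDD(G)=\inf_\phi\sup_{P_0,P_1}P_e(\phi,P_0,P_1),\qquad
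\PLFD(G)=\min_\phi P_e(\phi,Q_0,Q_1).
\]
Clearly $\PLFD(G)\le\PDD(G)$. A strategy attaining $\PLFD(G)$ is called \emph{LFD-optimal}. One always exists. Indeed, for each agent and each vector of messages heard, the two probabilities of sending $1$ under $Q_0$ and $Q_1$ range over the compact set of operating points of randomized tests, and $P_e(\phi,Q_0,Q_1)$ is a polynomial in these probabilities.

\section{Robust Detection in Networks with Loops}\label{sec:exact}
A network is a \emph{window network} if its agents can be numbered $1,\dots,N$ so that each $j<N$ is heard by exactly the agents $j+1,\dots,m_j$, for some $m_j>j$. The choice $m_j=\min\{j+\kappa,N\}$ lets every agent hear its $\kappa$ immediate predecessors. This gives the tandem for $\kappa=1$ and the complete network for $\kappa=N-1$.

A \emph{window tree} is defined recursively. It consists of a window network $W$ and zero or more disjoint window trees, each joined to $W$ by a single edge from its root to an agent of $W$. Every tree is a window tree.

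\begin{theorem}\label{thm:window}
Every window tree $G$ has a deterministic LFD-optimal strategy $\phi$ such that
\begin{equation}\label{eq:safe}
P_F(\phi,P_0)\le P_F(\phi,Q_0),\qquad P_M(\phi,P_1)\le P_M(\phi,Q_1)
\end{equation}
for all admissible $P_0,P_1$. Hence $\phi$ is minimax optimal and $\PDD(G)=\PLFD(G)$.
\end{theorem}
\begin{IEEEproof}
We prove the following by induction on $|G|$. For any $w_0,w_1\ge0$, any strategy can be replaced by a deterministic one satisfying \eqref{eq:safe} without increasing the cost $w_0P_F(\phi,Q_0)+w_1P_M(\phi,Q_1)$. The theorem follows by applying this to an LFD-optimal strategy with $w_i=\pi_i$.

\emph{Step 1: the attached networks.} We treat the window trees attached to $W$ one at a time. Let $V$ be the output of one of them, and let $x=Q_0(V=1)$ and $y=Q_1(V=1)$. The cost equals $c+ax-by$, where $a,b,c$ depend only on the rules outside this subnetwork. If $ab\le0$, a constant $V$ is optimal. Otherwise we may assume $a,b>0$, because complementing $V$ and letting its receiver undo the change reverses both signs. We then apply the induction hypothesis with weights $(a,b)$. If the result has $y\le x$, then $ax-by\ge\min\{0,a-b\}$, and we again make $V$ constant.

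Constant outputs can be ignored. Each remaining output has $0<x<y<1$, by mutual absolute continuity, and satisfies $P_0(V=1)\le x$ and $P_1(V=1)\ge y$. Its likelihood ratio therefore obeys \eqref{eq:lfd}. For agent $j$ of $W$, let $\tilde Y_j$ consist of $Y_j$ and the outputs attached to $j$, and let $L_j$ be its likelihood ratio under the LFDs. The $\tilde Y_j$ are independent. Each $L_j$ obeys \eqref{eq:lfd}, since stochastic order is preserved by products of independent nonnegative variables.

\emph{Step 2: a backward pass through $W$.} Let $S_j$ be the vector of messages that $j$ hears from $W$. By the window property, any message of agents $1,\dots,j$ that is heard after $j$ is part of $(S_j,U_j)$. We can therefore run the later agents from any value $(s,u)$ of this pair. Let $\alpha_j(s,u)$ and $\beta_j(s,u)$ be the resulting false alarm and missed detection probabilities under the LFDs. They depend only on the rules of the agents after $j$. With $u=\phi_j(\tilde Y_j,s)$, the cost is
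\[
\sum_s\mathbb{E}_{Q_0}\big[w_0Q_0(S_j=s)\,\alpha_j(s,u)+w_1Q_1(S_j=s)\,L_j\,\beta_j(s,u)\big].
\]
For $j=N,\dots,1$ in turn, replace $\phi_j$ by the following pointwise minimizer. If one message minimizes both $\alpha_j(s,\cdot)$ and $\beta_j(s,\cdot)$, always send it. Otherwise one message has the larger $\alpha_j$ and the smaller $\beta_j$. Send that message exactly when it gives the strictly smaller integrand, which is when $L_j$ exceeds a threshold in $[0,\infty]$.

The cost does not increase. For every $s$, the quantity $\alpha_j(s,\phi_j(\tilde Y_j,s))$ is now a nondecreasing function of $L_j$, and $\beta_j(s,\phi_j(\tilde Y_j,s))$ is a nonincreasing one. Subsequent changes to the rules of earlier agents do not affect this property.

\emph{Step 3: changing the distributions.} Suppose that $\tilde Y_1,\dots,\tilde Y_j$ follow $P_0$ and the others follow $Q_0$. The false alarm probability is $\mathbb{E}\,\alpha_j(S_j,\phi_j(\tilde Y_j,S_j))$, and $S_j$ is independent of $\tilde Y_j$. By \eqref{eq:lfd} and Step 2, it does not decrease when $\tilde Y_j$ is switched to $Q_0$. Doing so for $j=N,\dots,1$ gives the first inequality in \eqref{eq:safe}. The second follows in the same way from $\beta_j$.
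\end{IEEEproof}

The complete network on three agents is a window network. The next theorem shows that joining two copies of it at the root destroys the reduction.

\begin{theorem}\label{thm:counter}
Let $G$ have agents $1,\dots,5$ and edges $1\to3$, $2\to4$, and $j\to5$ for $j\le4$. Let $\pi_0=\pi_1=1/2$. For all sufficiently small $\delta>0$, there are classes of the form \eqref{eq:huber} on a three-letter alphabet such that
\[
\PLFD(G)<\PDD(G)\le2\delta,
\]
while every LFD-optimal strategy has worst-case error at least $1/32-O(\delta)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

In this example, a rare message from agent 1 makes agent 3 change its quantizer, and likewise for agents 2 and 4. Either change helps on its own, but the two together are harmful. They seldom coincide under the LFDs, whereas other admissible distributions make them coincide often.

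\section{Asymptotic Detection}\label{sec:asym}
We now ask which networks can achieve a small error. A \emph{$k$-star} is an agent together with $k$ agents that it hears. An \emph{$(m,\ell)$-comb} consists of a path ending at the root, called the spine, and $m$ paths of $\ell$ vertices each, called teeth. These $m+1$ paths are vertex-disjoint, and the last vertex of each tooth is heard by some vertex of the spine. Several teeth may be attached to the same spine vertex, and $G$ may have any further edges. For $|G|\ge2$, define
\[
\tau(G)=\max\{k: G\text{ contains a $k$-star or a $(k,k)$-comb}\}\ge1 .
\]
All networks in this section have at least two agents.

\subsection{Error Bounds for an Arbitrary Network}
Here the uncertainty classes may vary from agent to agent.

\begin{theorem}\label{thm:bounds}
Let $G$ be a network and let $\tau=\tau(G)$.
\begin{enumerate}[(a)]
\item If the total variation distance between $Q_{0,v}$ and $Q_{1,v}$ is at least $\Delta>0$ for all $v$, then
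\[
\PDD(G)\le2\,\tau^{-\Delta^2/8}.
\]
This bound is achieved using only the edges of a spanning tree of $G$.
\item If $1/K\le l_v\le K$ almost surely for all $v$, where $K\ge2$ is an integer, then
\[
\PDD(G)\ge\PLFD(G)\ge\pi_{\min}\,\big(e(K+1)\big)^{-2(5\tau^2)^{\tau}}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (b) is proved in Appendix~\ref{app:lower}. For part (a), we may assume $\tau\ge2$. Let $\mu_v$ be the average of $Q_{0,v}(l_v>1)$ and $Q_{1,v}(l_v>1)$. Agent $v$ generates a bit $Z_v$ that equals $1$ with conditional probability $(1+\ind\{l_v(Y_v)>1\}-\mu_v)/2$. By \eqref{eq:lfd}, for all admissible distributions,
\begin{equation}\label{eq:Z}
P_0(Z_v=1)\le\tfrac12-\tfrac\Delta4,\qquad P_1(Z_v=1)\ge\tfrac12+\tfrac\Delta4 .
\end{equation}

Suppose that $G$ contains a $\tau$-star. Its center takes the majority of the $\tau$ bits $Z_v$, and the result is relayed along a path to the root. This path avoids the $\tau$ senders because $G$ is acyclic. By Hoeffding's inequality, both errors are at most $e^{-\tau\Delta^2/8}\le\tau^{-\Delta^2/8}$.

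Suppose that $G$ contains a $(\tau,\tau)$-comb, and let $L=\lfloor\log_2\tau\rfloor$. In each of $2^L$ teeth, the last $L$ agents compute the AND of their bits $Z_v$. The spine computes the OR of the results. By \eqref{eq:Z},
\[
P_F\le(1-\Delta/2)^L,\qquad P_M\le\exp\big(-(1+\Delta/2)^L\big).
\]
Both are at most $(1+\Delta/2)^{-L}\le2^{-L\Delta/2}\le2\tau^{-\Delta/2}$, which implies the bound.

In both cases the edges used form a tree directed toward $r$. Choosing one outgoing edge at each remaining agent extends it to a spanning tree.
\end{IEEEproof}

\subsection{Identical Uncertainty Classes}
Suppose now that all agents have the same fixed pair of classes, and let $l$ be the likelihood ratio of their LFDs. The actual distributions may still differ between agents. Boundedness is understood up to null sets.

\begin{theorem}\label{thm:main}
For any sequence of networks $(G_N)_{N\ge1}$, the following are equivalent as $N\to\infty$:
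\begin{enumerate}[(i)]
\item $\PDD(G_N)\to0$;
\item $\PLFD(G_N)\to0$;
\item either $\tau(G_N)\to\infty$, or $\log l$ is unbounded and $|G_N|\to\infty$;
\item $\PDD(T_N)\to0$ for some spanning trees $T_N$ of $G_N$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate.

Assume (ii). Since the LFDs are mutually absolutely continuous, even a centralized test has positive error with a fixed number of observations. Hence $|G_N|\to\infty$. If $\log l$ is bounded, Theorem~\ref{thm:bounds}(b) gives $\tau(G_N)\to\infty$. Thus (iii) holds.

Assume (iii). If $\tau(G_N)\to\infty$, then Theorem~\ref{thm:bounds}(a) gives (iv). In the other case we may assume by symmetry that $l$ is unbounded above. A network with more than $k^k$ agents contains a $k$-star or a path of $k$ agents ending at the root. Large stars give a small error, as shown above, so it remains to treat long paths. Fix $t>1$, let $y>0$ be the probability of $\{l>t^2\}$ under the LFD of $H_1$, and note that its probability under the LFD of $H_0$ is at most $y/t^2$. Let the last $\lceil t/y\rceil$ agents of the path compute the OR of their events $\{l(Y_v)>t^2\}$. By \eqref{eq:lfd}, $P_M\le e^{-t}$ and $P_F\le(t/y+1)y/t^2\le2/t$ for all admissible distributions. Since $t$ is arbitrary, (iv) follows.
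\end{IEEEproof}

For the classes \eqref{eq:huber} with contaminations $\epsilon_0$ and $\epsilon_1$, the function $l$ is a multiple of the nominal likelihood ratio, clipped from above exactly when $\epsilon_0>0$ and from below exactly when $\epsilon_1>0$ \cite{Hub65}. Thus $\log l$ is unbounded if and only if $\epsilon_0=0$ and the nominal log-likelihood ratio is unbounded above, or $\epsilon_1=0$ and it is unbounded below. A tandem has $\tau=1$, so we recover \cite[Theorem 3]{Ho15}. When $\epsilon_0,\epsilon_1>0$, the criterion depends on the graphs alone:
\[
\PDD(G_N)\to0\quad\Longleftrightarrow\quad\tau(G_N)\to\infty .
\]
Taking each class to be a single distribution shows that the same criterion holds in the classical problem with a bounded log-likelihood ratio.

\section{Examples}\label{sec:ex}
In this section the classes are identical and $\log l$ is bounded, with constants $\Delta$ and $K$ as in Theorem~\ref{thm:bounds}.

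First, let each of $N$ agents hear its $\kappa\ge2$ immediate predecessors. Take the agents with the parity of $N$ as a spine, and cut the path formed by the other agents into teeth. This shows that $\tau\ge\lfloor\sqrt{N/2}\rfloor$. The minimax error of the last agent therefore tends to zero for any contamination that leaves the classes disjoint. By Theorem~\ref{thm:window}, it equals the optimal error under the LFDs for every $N$.

Next, take a tandem and add any number of agents who hear nobody. Let each new agent be heard by an arbitrary set of tandem agents, subject to a bound $d$ on the in-degrees. A tooth with at least two vertices must end at a tandem agent, and at most one tandem agent outside a spine is heard by that spine. Hence $\tau\le d$. The error is bounded away from zero, however many loops are created.

Finally, we show that the distance between the two bounds of Theorem~\ref{thm:bounds} is unavoidable for bounds in terms of $\tau$. Let $B_k$ be the complete tree with in-degree $k$ and $k$ levels of edges. Let $C_k$ be the tree formed by a spine of $k$ agents, each of which hears its own tooth of $k$ agents.

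\begin{proposition}\label{prop:sharp}
For all sufficiently large $k$, we have $\tau(B_k)=\tau(C_k)=k$ and
\[
\PDD(B_k)\le16^{-(k/4)^{k-1}},\qquad \PLFD(C_k)\ge\pi_{\min}\,k^{-c},
\]
where $c$ depends only on $K$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}
Consequently, over all networks with $\tau(G)=k$, the supremum of the minimax error is $k^{-\Theta(1)}$ and its infimum is $\exp(-k^{\Theta(k)})$.

\section{Conclusion}\label{sec:concl}
The exact reduction of robust detection to the LFDs holds on many networks with loops, but it can fail badly with only five agents. For identical uncertainty classes, its asymptotic form holds on all networks: robust learning is possible exactly when learning under the LFDs is possible. With contamination under both hypotheses, this is the case exactly when the networks contain growing stars or combs.

We have not characterized all networks on which the exact reduction holds. We also do not know whether $\log\PDD(G)$ and $\log\PLFD(G)$ are always of the same order for fixed identical classes. A further problem is to characterize the infinite networks in which one strategy makes all late agents reliable, which is the stronger requirement studied in \cite{DOT13}.

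\appendices
\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}
\emph{The classes.} On the alphabet $\{1,2,3\}$, let
\[
P_0^*=(\tfrac34-\delta,\ \tfrac14,\ \delta),\qquad P_1^*=(\delta,\ \delta,\ 1-2\delta).
\]
Set $\epsilon_{1,v}=0$ for all $v$, and $\epsilon_{0,3}=\epsilon_{0,4}=0$. For $v=1,2,5$, define $\epsilon_{0,v}$ by $(1-\epsilon_{0,v})(\frac34-\delta)=\eta_v$, where $\eta_1=\eta_2=2\delta$ and $\eta_5=\delta+\delta^3$. The LFDs of these three agents are $Q_{1,v}=P_1^*$ and $Q_{0,v}=R_{\eta_v}$, where
\[
R_\eta=\Big(\eta,\ \frac{1-\eta}{1-\delta}\,\delta,\ \frac{1-\eta}{1-\delta}\,(1-2\delta)\Big).
\]
Indeed, for small $\delta$ we have $R_{\eta_v}\ge(1-\epsilon_{0,v})P_0^*$ coordinatewise, so $R_{\eta_v}\in\cP_{0,v}$. The ratio $l_v$ is below one at the letter 1, and is constant and above one on $\{2,3\}$. Every member of $\cP_{0,v}$ gives the letter 1 probability at least $\eta_v>\delta$. Hence the classes are disjoint and \eqref{eq:lfd} holds.

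The strategy that decides 1 exactly when $Y_3=3$ or $Y_4=3$ uses only uncontaminated agents. Its error is $\delta+\frac32\delta^2$, so $\PDD(G)\le2\delta$.

\emph{Reduced strategies.} Let $\Sigma=P_F+P_M$ under the LFDs. We modify the model by giving $Y_5$ the distribution $Q_{0,5}$ under both hypotheses. This changes $\Sigma$ by at most $\delta^3$, so an LFD-optimal strategy is within $2\delta^3$ of optimal in the modified model.

For $v=1,2$, let $X_v=\ind\{Y_v\ne1\}$. The conditional distribution of $Y_v$ given $X_v$ is the same under both LFDs. Condition on $Y_5$, on the private randomization, and on the values that $Y_1$ and $Y_2$ take when they differ from 1. This expresses any strategy as a mixture, with weights independent of the hypothesis, of deterministic decisions
\[
f\big(X_1,\ X_2,\ \ind\{Y_3=i_{X_1}\},\ \ind\{Y_4=j_{X_2}\}\big),\qquad i_0,i_1,j_0,j_1\in\{1,2,3\}.
\]
Here we used that a binary function of three letters is a function of the indicator of one letter. We call these decisions \emph{reduced strategies}. Each can be implemented on $G$.

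\emph{Their errors.} Suppose that a value of $(X_1,X_2)$ has $Q_0$-probability $w$ and likelihood ratio $\rho$, and that the letters $i,j$ are tested there. Its contribution to $\Sigma$, minimized over $f$, is $w\,\sigma_\rho(i,j)$, where
\[
\sigma_\rho(i,j)=\sum_{C}\min\{(P_0^*\times P_0^*)(C),\ \rho\,(P_1^*\times P_1^*)(C)\}
\]
and $C$ ranges over the four cells defined by the two indicators. This is symmetric in $i,j$. Uniformly for $\rho\in[1/4,2]$, summing over the cells gives
\begin{align*}
\sigma_\rho(3,3)&=2\min\{1,2\rho\}\,\delta+O(\delta^2),\\
\sigma_\rho(1,3)&=(\min\{\tfrac34,\rho\}+2\rho+\tfrac14)\,\delta+O(\delta^2),\\
\sigma_\rho(2,3)&=(1+2\rho)\,\delta+O(\delta^2).
\end{align*}
If $i,j\in\{1,2\}$, the cell $\{Y_3\ne i,Y_4\ne j\}$ shows that $\sigma_\rho(i,j)\ge1/16$. Moreover $\sigma_\rho(1,1)=1/16+O(\delta)$. The values of $(w,\rho)$ are
\[
\begin{array}{c|ccc}
(X_1,X_2)&(1,1)&(0,1)\text{ or }(1,0)&(0,0)\\ \hline
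w&1-O(\delta)&2\delta-O(\delta^2)&4\delta^2\\
\rho&1+O(\delta)&\frac12+O(\delta)&\frac14
\end{array}
\]

Let $\Sigma_0=2\delta+O(\delta^2)$ be the exact minimal contribution of $(1,1)$ when $i_1=j_1=3$. Any other choice of $(i_1,j_1)$ gives $\Sigma\ge\Sigma_0+\delta-O(\delta^2)$. Now let $i_1=j_1=3$. Up to $O(\delta^3)$, the minimal contribution of $(0,1)$ is $\frac72\delta^2$ if $i_0=1$, and is at least $4\delta^2$ otherwise. The same holds for $(1,0)$ and $j_0$. Define
\[
\mathcal{E}=\{Y_1=Y_2=1,\ Y_3\ne1,\ Y_4\ne1\}.
\]
Up to $O(\delta^3)$, we obtain the following.
\begin{itemize}
\item If $i_0=j_0=1$, the best $f$ gives $\Sigma=\Sigma_0+(7+\frac14)\delta^2$.
\item If $(i_0,j_0)\ne(1,1)$, then $\Sigma\ge\Sigma_0+(7+\frac12)\delta^2$.
\item If $i_0=j_0=1$, the decision is constant on $\mathcal{E}$. If it is 0 there, then $\Sigma\ge\Sigma_0+7\delta^2+Q_1(\mathcal{E})=\Sigma_0+8\delta^2$.
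\end{itemize}
Thus every reduced strategy that is not identically 1 on $\mathcal{E}$ exceeds the optimum by at least $\delta^2/4-O(\delta^3)$. In an LFD-optimal strategy, such reduced strategies have total weight $O(\delta)$.

\emph{The worst case.} Under $H_0$, place the contamination of agents 1 and 2 on the letter 1, and let the other agents follow their LFDs. Then $\mathcal{E}$ has probability at least $\epsilon_{0,1}\epsilon_{0,2}/16=1/16-O(\delta)$. Given $\mathcal{E}$, an LFD-optimal strategy decides 1 with probability $1-O(\delta)$. Its worst-case error is therefore at least $1/32-O(\delta)$.

Since the alphabet is finite, a minimax strategy exists by compactness. If $\PDD(G)=\PLFD(G)$, that strategy would be LFD-optimal with worst-case error at most $2\delta$, a contradiction. This completes the proof.

The large contamination values are needed only to keep the nominal distributions common to all agents. For any fixed $\epsilon\in(0,1)$, we could instead give agents 1 and 2 the nominal distribution $R_{2\delta/(1-\epsilon)}$ and contamination $\epsilon$ under $H_0$, and let agent 5 have the known distribution $R_{\eta_5}$. The LFDs are unchanged, and the lower bound becomes $\epsilon^2/32-O(\delta)$.

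\subsection{Proof of Theorem \ref{thm:bounds}(b)}\label{app:lower}
A \emph{circuit on $G$} in the variables $x\in\{0,1\}^n$ assigns to each vertex $v$ an index $g(v)\in\{1,\dots,n\}$ and a Boolean function $\psi_v$, and computes
\[
U_v(x)=\psi_v\big(x_{g(v)},(U_u(x))_{u\to v}\big).
\]
Many vertices may read the same variable. The output of the circuit is $U_r$.

All polynomials are over $\mathbb{F}_2$. A polynomial $h$ \emph{pins} a function $f$ on a set $\Omega\subseteq\{0,1\}^n$ if $\Omega\cap\{h=1\}$ is nonempty and $f$ is constant on it. Several functions can be pinned in succession, replacing $\Omega$ by $\Omega\cap\{h=1\}$ each time. The product of the polynomials then pins all of them, and its degree is at most the sum of the degrees.

We first show that the error cannot be small if all circuits on $G$ can be pinned with low degree. We then show that this is the case when $G$ has no large star or comb. The weight of $x$ is its number of ones.

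\begin{lemma}[Heged\H{u}s \cite{Heg10}; see {\cite[Lemma 1.1]{Sri23}}]\label{lem:heg}
Let $t$ be a power of two and let $t\le j\le n-t$. A polynomial of degree less than $t$ that vanishes at all points of $\{0,1\}^n$ of weight $j$ also vanishes at all points of weight $j+t$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Assume that $1/K\le l_v\le K$ almost surely for all $v$. Let $t\ge2$ be a power of two, let $n=(K+1)t$, and let $\Omega_0$ and $\Omega_1$ be the sets of points of weight $t$ and $Kt$, respectively. Suppose that the output of every circuit on $G$ is pinned on $\Omega_0\cup\Omega_1$ by a polynomial of degree less than $t$. Then
\[
\PLFD(G)\ge\pi_{\min}\,\big(e(K+1)\big)^{-t}.
\]
\end{lemma}
\begin{IEEEproof}
Say that a circuit errs at $x\in\Omega_i$ if its output there differs from $i$. We claim that every circuit errs somewhere. Otherwise a polynomial that pins its output vanishes on all of one of the sets $\Omega_0,\Omega_1$, but not on all of the other. Complementing all variables exchanges the two sets and preserves degree, so we may assume that it vanishes on $\Omega_0$. Lemma~\ref{lem:heg}, applied with $j=t,2t,\dots,(K-1)t$, shows that it vanishes on $\Omega_1$ too. This is a contradiction.

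Now fix a strategy. For each agent $v$, draw independently its private randomization, a uniform index $g(v)$, and two observations
\[
Y_v^0\sim\frac{KQ_{0,v}-Q_{1,v}}{K-1},\qquad Y_v^1\sim\frac{KQ_{1,v}-Q_{0,v}}{K-1}.
\]
These are probability measures because of the bound on $l_v$. On input $x$, run the strategy with agent $v$ observing $Y_v^{x_{g(v)}}$. Every outcome of the draws defines a circuit on $G$.

For a fixed $x\in\Omega_0$, the bits $x_{g(v)}$ are independent and equal 1 with probability $1/(K+1)$. The observations used therefore have joint distribution $Q_0$. For a fixed $x\in\Omega_1$, the probability is $K/(K+1)$ and the distribution is $Q_1$. Taking the expectation of the number of points at which the circuit errs gives
\[
\binom nt\big(P_F(\phi,Q_0)+P_M(\phi,Q_1)\big)\ge1 .
\]
Since $\binom nt\le(e(K+1))^t$, the lemma follows.
\end{IEEEproof}

The next lemma deals with a chain of any length that passes on a single bit.

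\begin{lemma}\label{lem:chain}
Let $\Omega$ be nonempty. Suppose that, on $\Omega$, the functions $z_0,\dots,z_s$ satisfy $z_j=a_jz_{j+1}+b_j$ for $j<s$ and $z_s=b_s$, where all $a_j,b_j$ are polynomials of degree at most $J$. Then $z_0$ is pinned on $\Omega$ by a polynomial of degree at most $2J$.
\end{lemma}
\begin{IEEEproof}
Put $a_s=0$, and let $j$ be the first index such that $a_j$ is not identically 1 on $\Omega$. On the nonempty set $\Omega\cap\{a_j=0\}$ we have $z_0=b_0+\dots+b_j$. If $c$ is a value taken by this sum on that set, then $(1+a_j)(1+c+b_0+\dots+b_j)$ pins $z_0$.
\end{IEEEproof}

\begin{lemma}\label{lem:structure}
Let $d,\ell\ge1$ and $m\ge2$, and put
\[
J=\sum_{i=0}^{\ell-1}d^{\,i},\qquad D_m=2J\sum_{i=0}^{m-2}(2\ell+1)^i .
\]
Suppose that $G$ has in-degrees at most $d$ and contains no $(m,\ell)$-comb. Then the output of every circuit on $G$ is pinned on every nonempty set $\Omega$ by a polynomial of degree at most $D_m$.
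\end{lemma}
\begin{IEEEproof}
We use induction on $m$. Put $D_1=0$, so that $D_m=(2\ell+1)D_{m-1}+2J$ for $m\ge2$. Call a vertex $v$ a \emph{fork} if it hears the last vertices of two disjoint paths of $\ell$ vertices each. By acyclicity these paths avoid every path from $v$ to $r$, so a fork yields a $(2,\ell)$-comb. In particular there are no forks when $m=2$, and Step 1 below is then vacuous.

\emph{Step 1: if $v$ is a fork, then $U_v$ can be pinned on any nonempty set with degree at most $(2\ell+1)D_{m-1}$.}
Let $A$ and $B$ be the two paths, and let $X=A\cup B\cup\{v\}$. For $w\in X$, let $G_w$ be the subgraph induced by the vertices having a path to $w$ that meets $X$ only in $w$. It is a network with root $w$, and it meets $X$ only in $w$.

We claim that $G_w$ contains no $(m-1,\ell)$-comb. Suppose that it does, and assume by symmetry that $w\in A\cup\{v\}$. Extend the spine from $w$ along $A$ to $v$, and then along any path to $r$. Add $B$ as a new tooth. The added vertices lie in $X\setminus\{w\}$ or are proper descendants of $v$, and no proper descendant of $v$ lies in $G_w$ or $X$. All the paths are therefore disjoint, and we have an $(m,\ell)$-comb in $G$, a contradiction.

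Now pin the functions $U_w$, $w\in X$, in topological order. Every edge that enters $G_w$ from outside starts at a vertex of $X$ that is a proper ancestor of $w$. When we reach $w$, the values of those vertices are already constant on the current set. Substituting these constants shows that $U_w$ agrees on the current set with the output of a circuit on $G_w$. By the induction hypothesis, it can be pinned with degree at most $D_{m-1}$. Since $|X|=2\ell+1$, Step 1 is proved.

\emph{Step 2: if $v$ is not a fork, then either $U_v$ has degree at most $J$, or $U_v=aU_u+b$ for a proper ancestor $u$ of $v$ and polynomials $a,b$ of degree at most $J$.}
Let $F$ be the set of ancestors of $v$ whose shortest path to $v$ has at least $\ell$ edges. Counting $v$ itself, at most $J$ ancestors lie outside $F$. If $F$ is empty, then $U_v$ depends on at most $J$ variables and so has degree at most $J$.

Suppose that $F$ is nonempty. Every path from $F$ to a vertex heard by $v$ has at least $\ell$ vertices. Since $v$ is not a fork, no two such paths are disjoint. By Menger's theorem, some vertex $u$ lies on all of them, and $u$ is a proper ancestor of $v$. Let $R$ be the set of vertices having a path to $v$ that avoids $u$, including $v$. Then $R\cap F=\emptyset$, so $|R|\le J$. Every edge entering $R$ from outside starts at $u$. Hence $U_v$ is a function of $U_u$ and at most $J$ variables, and it has the stated form.

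\emph{Step 3.} Start at $v_0=r$. As long as $v_j$ is not a fork and $U_{v_j}$ has degree greater than $J$, let $v_{j+1}$ be the ancestor given by Step 2. Since $G$ is finite and acyclic, this stops at some $v_s$. If $v_s$ is a fork, use Step 1 to make $U_{v_s}$ constant on a nonempty subset of $\Omega$. In either case, Lemma~\ref{lem:chain} now applies to $z_j=U_{v_j}$ on the current set. The total degree is at most $(2\ell+1)D_{m-1}+2J=D_m$.
\end{IEEEproof}

To prove Theorem~\ref{thm:bounds}(b), apply Lemma~\ref{lem:structure} with $d=\tau$ and $\ell=m=\tau+1$. We have $J\le\ell\tau^\tau$, so
\[
D_m\le2\ell\tau^\tau\,\frac{(2\ell+1)^{\tau}}{2\ell}=\big(\tau(2\tau+3)\big)^\tau\le(5\tau^2)^\tau .
\]
Choose a power of two $t$ with $(5\tau^2)^\tau<t\le2(5\tau^2)^\tau$. Lemma~\ref{lem:reduce} then gives the required bound.

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
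For $k\ge2$, neither tree contains a $(k+1)$-star. A $(k+1,k+1)$-comb has a path of $k+2$ vertices, which $B_k$ lacks, and has more vertices than $C_k$. Hence $\tau(B_k)=\tau(C_k)=k$.

In $B_k$, let the leaves send the bits $Z_v$ of \eqref{eq:Z}, and let every other agent send the majority of the bits it hears. An agent that hears leaves errs with probability at most $e^{-k\Delta^2/8}$, which is at most $1/16$ for large $k$. If $k$ independent bits each err with probability at most $\gamma\le1/16$, their majority errs with probability at most $2^k\gamma^{k/2}\le\gamma^{k/4}$. Applying this at the remaining $k-1$ levels gives the first bound.

For $C_k$, let $t$ be the least power of two exceeding $16(K+1)\ln k+6$, and put $n=(K+1)t$ and $q=t/4$. Consider any circuit on $C_k$. Numbering the vertices of a tooth from its last vertex, we can write its output as
\[
\sum_j a_0\cdots a_{j-1}b_j ,
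\]
where each $a_j$ and $b_j$ is a constant or a literal, that is, $x_i$ or $1+x_i$. This form persists when some variables are fixed. Call a tooth \emph{heavy} if its output has degree greater than $q$ in the variables not yet fixed.

In a heavy tooth, some nonzero product $a_0\cdots a_{j-1}$ contains at least $q$ distinct literals. Setting any one of the first $q$ of them to zero reduces the degree of the output to at most $q$. There are at most $2n$ literals, so one literal does this for at least a fraction $q/(2n)=1/(8(K+1))$ of the heavy teeth. We set it to zero and repeat. No tooth is heavy after at most $8(K+1)\ln k+1$ variables have been fixed. This number is less than $t$, so the resulting subcube still meets $\Omega_0$.

On this subcube, the spine satisfies the hypothesis of Lemma~\ref{lem:chain} with $J=q+1$. Multiplying the polynomial from that lemma by the indicator of the subcube, we pin the output on $\Omega_0\cup\Omega_1$ with degree at most
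\[
8(K+1)\ln k+1+2(q+1)<t .
\]
Since $t\le32(K+1)\ln k+12$, Lemma~\ref{lem:reduce} gives the second bound.

\end{document}
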